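# The number of stable self-oscillations of a discrete-time first-order lag under delayed relay feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stable self-oscillations a discrete-time relay feedback system with time-delay $d$ has when unimodality is not imposed. For every summable, strictly decreasing impulse response, the number grows at least exponentially in $d$, although only polynomially many are unimodal. For the first-order lag with pole $a\in(0,1)$, we classify them all. Each is half-wave symmetric with period at most $4d-2$, and every trajectory with finitely many zeros converges to one of them. For fixed $a>1/2$ and $d\to\infty$, their number is of exact order $a^{-d}/d$, and it is asymptotic to $a^{-d}/(2d)$ if and only if $a<1/\sqrt2$. Half-wave symmetry also holds for convex, strictly decreasing impulse responses whose first two samples outweigh the rest.

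## I. Introduction

A relay autotuner infers plant parameters from the oscillation that the loop settles into. It therefore matters how many oscillations the loop can settle into. For scalar continuous-time relay equations with delay, Fridman, Fridman and Shustin [4] showed that only the slowest steady mode is stable. Higher-order plants can have asymmetric oscillations [5] and many coexisting stable ones [6].

In discrete time, Tong, Grussler and Chong [1] studied plants that consist of a delay $d$ and a strictly decreasing impulse response. For a class of unimodal self-oscillations, they proved that positive and negative samples are equally numerous. They also bounded the period, by $4d+2$ when the impulse response is convex and $d>1$, and found coexisting oscillations indexed by the odd divisors of $d$. Dead zones are treated in [2] and amplitude bounds in [3]. Oscillations with several peaks per period are left as future work in [1], [2].

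For a first-order lag with pole $a$, the two ends of the parameter range appear in the neural network literature. If $a\le 1/2$, the newest relay sample outweighs the whole past, and the loop acts as a shift register. Large families of stable orbits of this kind were constructed for delayed neural loops in [7], [8]. For the integrator, $a=1$, Chen [9] proved eventual periodicity. We know of no classification or count for $1/2<a<1$. Yet a sampled lag lies in this range whenever the sampling period is below $\ln 2$ time constants.

We first show that exponentially many stable self-oscillations occur throughout the class of plants in [1]. For the first-order lag, we then prove a rigidity theorem: along any trajectory with finitely many zeros, the time from a relay switch to the next zero crossing is eventually constant. This yields a classification, from which we obtain the order $a^{-d}/d$ of the count for $a>1/2$. A separate argument gives rigidity of stable self-oscillations for a class of higher-order plants.

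Two of our tools are borrowed. The switch count in Lemma 1 is a discrete version of the oscillation frequency in [4]. The enumeration adapts classical methods for expanding interval maps, namely returns to full cylinders and zeta functions [10], [11], and an estimate of Lasota–Yorke type [12].

Sections II and III fix the notation and the problem, and Section IV introduces switching lags. Section V contains the results and examples, and Section VI concludes. The proofs are self-contained and are collected in the appendix.

## II. Preliminaries

### A. Notations

We write $(k:l)=\{k,\dots,l\}$, $x_+=\max(x,0)$ and $\operatorname{sign}(0)=0$. The length of an interval $I$ is $|I|$. A *binary* sequence has values in $\{-1,1\}$. A sequence $u$ of minimal period $P$ is *unimodal* if it has one peak per period. It is *half-wave symmetric* if $P$ is even and $u(t+P/2)=-u(t)$ for all $t$.

### B. Linear time-invariant systems

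The plant is $G(z)=z^{-d}G_0(z)$ with $d\ge1$, where $G_0$ has the causal impulse response $g_0$. The delay $d$ is called $P_d$ in [1]. For positive, summable $g_0$, let
$$H(t)=\sum_{j\ge t}g_0(j),\qquad P_s=\min\{t\ge0: H(t)<H(0)/2\}.$$
This is the constant $P_s$ of [1]. The *first-order lag* is $G_0(z)=z/(z-a)$ with $0<a<1$, so that $g_0(t)=a^t$ for $t\ge 0$. We always write $\beta=1/a$.

## III. Problem Statement

The closed loop is
$$u(t)=-y(t-d),\qquad y=g_0*s,\qquad s=\operatorname{sign}(u).\tag{1}$$
A *self-oscillation* is a nonconstant periodic solution $u$ on $\mathbb Z$. The following hypothesis from [1] is in force throughout.

**Assumption 1.** The impulse response $g_0$ is summable and strictly decreasing on $\mathbb Z_{\ge0}$. In particular, it is positive there.

A self-oscillation is *stable* if, for each $t_0$, uniformly small changes of $u$ on $t<t_0$ cause uniformly small changes of its continuation by (1). This holds exactly when $u$ has no zeros. Indeed, changes smaller than $\min|u|$ do not affect the relay. If instead $u(t_0-1)=0$, any change of this sample moves $u(t_0-1+d)$ by $g_0(0)$.

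Our problem is to determine
$$N(d)=\text{the number of stable self-oscillations of (1), up to time shifts.}$$

For the first-order lag, we also consider *trajectories*
$$y(t)=ay(t-1)+s(t),\qquad s(t)=-\operatorname{sign}y(t-d),\qquad t\ge0,\tag{2}$$
with arbitrary real initial values $y(-d),\dots,y(-1)$. A trajectory is *regular* if $y$ has finitely many zeros.

**Remark 1.** A zero at some $t\ge0$ forces $y(-1)$ into a countable set that depends only on $a$, so almost all trajectories are regular. Moreover, a rational $a\in(0,1)$ is not a root of any nonzero polynomial with coefficients in $\{0,\pm1\}$. For rational $a$, every self-oscillation is therefore stable, since $(1-a^P)y(t)=\sum_{j=0}^{P-1}s(t-j)a^j$. For the same reason, $s$ and $y$ vanish between any two zeros of $y$ at nonnegative times. Every trajectory is then either regular or eventually zero.

## IV. Self-oscillations via switching lags

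A *switch* of a binary sequence $s$ is a time $t$ with $s(t)\ne s(t-1)$. We list the switches in increasing order as $\tau_k$. The $k$-th *run* is $(\tau_k:\tau_{k+1}-1)$. It has length $r_k=\tau_{k+1}-\tau_k$ and sign $\epsilon_k=s(\tau_k)$. A *crossing* is a time $t$ with $y(t-1)y(t)<0$.

**Lemma 1.** In a stable self-oscillation, each run contains exactly one crossing, which we write as $\tau_k+L_k$. We have $0\le L_k<\min(r_k,P_s)$, and there is an odd $m\geq1$ such that
$$\tau_{k+m}=\tau_k+d+L_k,\qquad r_{k+m}=r_k+L_{k+1}-L_k\tag{3}$$
for all $k$. For a regular trajectory of (2), the same holds for all large $k$.

We call $L_k$ the *switching lag*. By (3), each trip around the loop stretches a run by the difference of two consecutive lags. A stable self-oscillation is *rigid* if all $L_k$ have the same value $\ell$.

**Lemma 2.** A rigid self-oscillation with lag $\ell$ satisfies $u(t+d+\ell)=-u(t)$. It is half-wave symmetric, and its minimal period is $2(d+\ell)/(2j+1)$ for some integer $j\ge0$.

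Conversely, let $s$ be binary with $s(t+d+\ell)=-s(t)$. Suppose that, for every $k$, the $k$-th run contains a crossing of $y=g_0*s$ at $\tau_k+\ell$. Then $s$ is the relay output of a rigid self-oscillation with lag $\ell$.

Rigidity does not require the runs to have equal lengths. This freedom is what makes $N(d)$ large.

## V. Main Results

### A. Abundance of self-oscillations

Our first result needs only Assumption 1.

**Theorem 1.** Let $\ell$ be the largest integer with $H(\ell)>H(0)/2$. Choose an integer $R>\ell$ with $H(\ell)-H(\ell+R)\ge H(0)/2$. Then every binary $s$ with $s(t+d+\ell)=-s(t)$ and all runs of length at least $R$ is the relay output of a stable self-oscillation. Consequently,
$$N(d)\ge \frac{2^{\lfloor d/R\rfloor}}{8(d+\ell)}\qquad\text{for } d\ge2R.$$
Up to time shifts, at most $(d+P_s)^2$ stable self-oscillations are unimodal.

### B. Classification for the first-order lag

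For integers $\ell\ge0$ with $\beta^\ell<2$, and $r\ge1$, define
$$J_\ell=\big(\beta^\ell,\ \min(\beta^{\ell+1},2)\big),\qquad \phi_r(w)=2-a^rw .$$
For a periodic sequence of run lengths, the contraction
$$w_{k+1}=\phi_{r_k}(w_k)\tag{4}$$
has a unique periodic solution.

**Theorem 2.** Consider the first-order lag with any $a\in(0,1)$ and $d\ge1$.

1. Every stable self-oscillation is rigid. A binary $s$ is the relay output of one if and only if there is an $\ell\ge0$ with $\beta^\ell<2$ such that $s(t+d+\ell)=-s(t)$ and the periodic solution of (4) stays in $J_\ell$.
2. For every regular trajectory $(s,y)$, there is a stable self-oscillation with signals $(s^*,y^*)$ such that $s(t)=s^*(t)$ for all large $t$ and $y(t)-y^*(t)=O(a^t)$.
3. Every stable self-oscillation is half-wave symmetric and has minimal period at most $4d-2$. For each $d$, this period is attained when $a$ is close enough to $1$.

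For stable oscillations of this plant, the sign balance and the period bound of [1] therefore hold in stronger form, and without assuming unimodality.

### C. The number of self-oscillations

If $a\le1/2$, then only $\ell=0$ occurs, and all $2^d$ binary sequences with $s(t+d)=-s(t)$ qualify. This is the shift register regime. The next theorem covers all other poles.

**Theorem 3.** Consider the first-order lag with fixed $a\in(1/2,1)$, and put $\theta=d\ln\beta$, so that $e^\theta=a^{-d}$.

1. There are $\kappa(a)$ and $d_0(a)$ such that
$$\frac{e^\theta}{10\,\theta}\le N(d)\le \kappa(a)\frac{e^\theta}{\theta}\qquad\text{for all } d\ge d_0(a).$$
2. The ratio $N(d)\big/\frac{a^{-d}}{2d}$ tends to $1$ as $d\to\infty$ if and only if $a<1/\sqrt2$. In that case, the convergence is exponentially fast.

**Remark 2.** Sample a continuous-time lag with time constant $T$ and dead time $T_d=(d-1)h$, using a zero-order hold of period $h<T\ln2$. Up to a positive gain, this gives our plant with $a=e^{-h/T}$ and $\theta=(T_d+h)/T$. The number of stable oscillations thus grows with the dead time at the exponential rate $1/T$, however small the fixed period $h$ is. The unsampled loop has only its slow stable mode [4].

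The rate can be understood by reversing time. For $\ell=0$, equation (2) gives $|y(t-1)|=\beta\,\big|1-|y(t)|\big|$. These stable oscillations are therefore unstable periodic orbits of a tent map of slope $\beta$, read backwards.

**Example 1.** Let $a=(\sqrt5-1)/2$, so that $2-\beta=a^2$. The image $\phi_r(J_0)$ lies in $J_0$ for $r\le2$ and misses it otherwise. The image $\phi_r(J_1)$ lies in $J_1$ for $r\ge4$ and misses it otherwise. A decreasing affine self-map of an open interval has its fixed point in that interval. By Theorem 2, the stable relay outputs are exactly:

- those with $s(t+d)=-s(t)$ and all runs of length at most $2$;
- those with $s(t+d+1)=-s(t)$ and all runs of length at least $4$.

For $d=41$, counting cyclic arrangements of an odd number of runs gives
$$N(41)=4\,515\,226+9\,030=4\,524\,256,$$
while $a^{-41}/82\approx4\,515\,225$. Only four of these oscillations are unimodal. Their periods are $2$, $12$, $28$ and $84$.

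### D. Rigidity for higher-order plants

**Theorem 4.** Let $g_0$ satisfy Assumption 1 and be convex on $\mathbb Z_{\ge0}$. Then the switching lags of a stable self-oscillation cannot take exactly two values. If, in addition,
$$g_0(0)+g_0(1)>\sum_{t\ge2}g_0(t),$$
then every stable self-oscillation is rigid with lag $0$ or $1$. It is then half-wave symmetric with period at most $2d+2$, and $N(d)\le3\cdot2^d$.

Both hypotheses hold for $G_0(z)=\sum_{i=1}^n k_iz/(z-p_i)$ with $k_i>0$ and $0<p_i<1/\sqrt2$, for any order $n$. Assumption 1 alone does not imply rigidity.

**Example 2.** Let $d=1$, and let $s$ repeat $(1,1,-1,1,-1,-1)$. Any six consecutive samples sum to zero, so $\sum_{j=0}^4s(t-j)=-s(t+1)$. Take $g_0(t)=\mathbb 1_{(0:4)}(t)+2^{-t-2}$ for $t\ge0$, which satisfies Assumption 1. Then $|y(t)+s(t+1)|\le1/2$, so $s$ is the relay output of a stable self-oscillation. Its lags are $1,0,0,1$, and it is not half-wave symmetric.

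## VI. Conclusion

Under Assumption 1, unimodal oscillations form a vanishing fraction of the stable self-oscillations as the delay grows. For the first-order lag, all stable self-oscillations share one symmetry, and together they attract every regular trajectory. For $a>1/2$, their number has order $a^{-d}/d$.

We have not estimated the basins of attraction, which may be small. We also do not know whether rigidity holds for all convex impulse responses, or even for all parallel interconnections of first-order lags.

## Appendix

### A. Auxiliary results

**Monotonicity on runs.** Let $s$ be binary, periodic and nonconstant, and let $y=g_0*s$. Then
$$y(t)-y(t-1)=\sum_{j\ge1}\big(g_0(j-1)-g_0(j)\big)\big(s(t)-s(t-j)\big)$$
is nonzero and has the sign of $s(t)$. Hence
$$\epsilon_ky\ \text{ is strictly increasing on } (\tau_k-1:\tau_{k+1}-1).\tag{5}$$

This also holds for large $k$ along a regular trajectory of (2). There, $s$ is eventually binary. It is not eventually constant, since $y$ would then acquire the sign of $s$, contrary to $s(t)=-\operatorname{sign}y(t-d)$. So there are infinitely many switches and crossings. At a crossing $t\ge0$ we have $|y(t)|<1$, and $|y|<1/(1-a)$ from then on. Thus $y(t)-y(t-1)=s(t)-(1-a)y(t-1)$ eventually has the sign of $s(t)$.

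**Location of crossings.** For periodic $s$ as above and $j\ge0$, put
$$\Phi_j(k)=\sum_{i\le k}(-1)^{k-i}H(j+\tau_k-\tau_i).$$
This is an alternating series whose terms decrease strictly to zero in modulus. The difference $\Phi_j(k)-\Phi_{j+1}(k)$ is the same series with $g_0$ in place of $H$. Hence $\Phi_j(k)$ is strictly decreasing in $j$.

For $0\le j\le r_k$, the samples of sign $-\epsilon_k$ carry total weight $\Phi_j(k)$ in $y(\tau_k+j-1)$. Therefore $\epsilon_ky(\tau_k+j-1)=H(0)-2\Phi_j(k)$. For $0\le\ell<r_k$, it follows that
$$\tau_k+\ell\text{ is a crossing}\iff \Phi_\ell(k)>H(0)/2>\Phi_{\ell+1}(k).\tag{6}$$

**First-order coordinates.** For the first-order lag, consider either a periodic $s$ as above or the late part of a regular trajectory. Put
$$w_k=1-(1-a)\epsilon_ky(\tau_k-1)\in(0,2).$$
Induction on $j$ gives $1-(1-a)\epsilon_ky(\tau_k+j-1)=a^jw_k$ for $0\le j\le r_k$. Taking $j=r_k$ shows that $w_k$ solves (4). In the periodic case, it is the periodic solution. For $0\le\ell<r_k$, we also obtain
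$$\tau_k+\ell\text{ is a crossing}\iff \beta^\ell<w_k<\beta^{\ell+1}.\tag{7}$$
Finally, if $w$ and $\phi_r(w)$ both lie in $J_\ell$, then
$$\beta^r=\frac{w}{2-\phi_r(w)}>\frac{\beta^\ell}{2-\beta^\ell}\ge\beta^{2\ell},\quad\text{so}\quad r\ge2\ell+1.\tag{8}$$

### B. Proof of Lemma 1

By (5), each run contains at most one crossing. By (1), $t$ is a crossing exactly when $t+d$ is a switch. Let $m_k\ge1$ be the number of switches in $[\tau_k,\tau_k+d)$. Counting the switches in $[\tau_k,\tau_{k+1}+d)$ in two ways gives
$$m_{k+1}=m_k-1+\#\{\text{crossings in run }k\}\le m_k.$$
So $m_k$ is eventually equal to a constant $m$. In the periodic case, it equals $m$ for all $k$. Each run then contains exactly one crossing.

The first switch at or after $\tau_k+d$ is both $\tau_{k+m}$ and $\tau_k+L_k+d$, which proves (3). At the crossing, $y$ takes the sign $\epsilon_k$. Hence $\epsilon_{k+m}=-\epsilon_k$, and $m$ is odd.

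If $r_k\ge P_s$, then $\epsilon_ky(\tau_k+P_s-1)\ge H(0)-2H(P_s)>0$. For trajectories, this estimate follows from $|y(\tau_k-1)|<1/(1-a)$. Thus $L_k<P_s$ in all cases. $\square$

### C. Proof of Lemma 2

Put $n=d+\ell$. Since $m$ is odd, (3) gives $s(t+n)=-s(t)$, and hence $u(t+n)=-u(t)$. The minimal period $P$ divides $2n$ but not $n$. So $2n/P$ is odd and $n\equiv P/2\pmod P$, which proves the first part.

For the converse, (5) and the assumed crossings give $\operatorname{sign}y(t+\ell)=s(t)$ for all $t$. Therefore $u(t):=-y(t-d)=y(t+\ell)$ has no zeros and solves (1). $\square$

### D. Proof of Theorem 1

If all runs have length at least $R>\ell$, the alternating series bounds give
$$\Phi_\ell(k)>H(\ell)-H(\ell+R)\ge H(0)/2\ge H(\ell+1)>\Phi_{\ell+1}(k).$$
So (6) and Lemma 2 apply.

Modulo $d+\ell$, place switches at $0$ and at a subset of $\{R,2R,\dots,(\lfloor d/R\rfloor-1)R\}$ of even cardinality. This gives $2^{\lfloor d/R\rfloor-2}$ suitable sequences with $s(0)=1$. Each has at most $2(d+\ell)$ distinct shifts, which proves the lower bound.

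By (5), a stable unimodal oscillation has two runs per period. By (3), each has length less than $d+P_s$. $\square$

### E. Proof of Theorem 2

Consider a regular trajectory, and let $c=\limsup L_k$. We use only indices so large that Lemma 1 applies and $L_k\le c$. Put
$$q_k=r_k-L_k\ge1,\qquad v_k=a^{L_k}w_k.$$
By (7), $L_k=\lfloor\log_\beta w_k\rfloor$ and $v_k\in(1,\beta)$. Therefore
$$w_{k+1}=2-a^{q_k}v_k\in(2-a^{q_k-1},\,2-a^{q_k}).\tag{9}$$
These intervals are disjoint and move to the right as $q_k$ increases. The ratio of their endpoints is less than $\beta$, because
$$\beta(2-a^{q-1})-(2-a^q)=(\beta-1)(2-a^{q-1}-a^q)>0\qquad(q\ge1).$$
Together with (3), this gives three facts.

- **(A)** If $q_i>q_j$, then $L_{i+1}\ge L_{j+1}$.
- **(B)** If $q_i=q_j$, then $w_{i+1}<\beta w_{j+1}$, and hence $L_{i+1}\le L_{j+1}+1$.
- **(C)** $q_{k+m}=q_k+L_{k+1}-L_{k+m}$.

We claim that $L_k=c$ for all large $k$. Suppose instead that $L_k<c$ infinitely often, and let $A=\{k:L_k=c\}$.

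*Step 1: no residue class modulo $m$ is eventually contained in $A$.* Suppose the class of $k$ were. By (3), the positive integers $r_{k+jm}$ would be eventually nonincreasing in $j$, and thus eventually constant. By (3) again, the class of $k+1$ would be eventually contained in $A$. Going through all $m$ classes contradicts our supposition.

*Step 2: the structure of $A$.* Let $q=\min\{q_i:i+1\in A\}$. If $q_k>q$, then $k+1\in A$ by (A), and $q_{k+m}\ge q_k>q$ by (C). Iterating this contradicts Step 1. Hence $q_k\le q$ for all $k$.

If $k+1\in A$, it follows that $q_k=q$. Then (C) gives $q\ge q_{k+m}=q+c-L_{k+m}$, so $k+m\in A$. Thus the infinite set $A$ is, from some index on, closed under adding $m-1$.

This has two consequences. First, $A$ meets every class modulo $m$ infinitely often. Second,
$$k+1\in A\iff k+m\in A\qquad\text{for all large }k.\tag{10}$$
Indeed, (10) is trivial for $m=1$. For $m>1$, each class modulo $m-1$ is eventually inside $A$ or eventually outside it.

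*Step 3: $q_k=q$ for all large $k$.* Let $k$ be large with $q_k=q$. By (B), $L_{k+1}\in\{c-1,c\}$. In either case $L_{k+m}\le L_{k+1}$, where we use (10) if $L_{k+1}=c-1$. So (C) gives $q_{k+m}\ge q$, and hence $q_{k+m}=q$. By Step 2, every class modulo $m$ contains arbitrarily large $k$ with $q_k=q$. The assertion follows.

*Step 4: contradiction.* By Step 3 and (B), eventually $L_k\in\{c-1,c\}$. Both values occur infinitely often, so there are large $i,j$ with
$$(L_i,L_{i+1})=(c,c-1),\qquad (L_j,L_{j+1})=(c-1,c).$$
Applying (B) to $i-1$ and $j-1$ gives $w_i<\beta w_j$, that is, $v_i<v_j$. Since $q_i=q_j$, (9) yields $w_{i+1}>w_{j+1}$. This contradicts $L_{i+1}<L_{j+1}$, and the claim is proved.

*Part 1.* A stable self-oscillation restricts to a regular trajectory, and its lags are periodic. By the claim, it is rigid. The characterization follows from Lemma 2 and (7). For sufficiency, (8) supplies the condition $\ell<r_k$.

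*Part 2.* By the claim and (3), $s$ eventually agrees with a binary sequence $s^*$ satisfying $s^*(t+d+c)=-s^*(t)$. Let $w^*$ be the corresponding periodic solution of (4). Since $m$ is odd,
$$w_{k+m}-w_k^*=-a^{d+c}(w_k-w_k^*)$$
for large $k$. Hence $w_k^*$ lies between $w_k$ and $w_{k+m}$, which are both in $J_c$. By Part 1, $s^*$ is the relay output of a stable self-oscillation. Once $s=s^*$, the difference $y-y^*$ is multiplied by $a$ at each step.

*Part 3.* By (3) and (8), $d+\ell\ge r_k\ge2\ell+1$. So $\ell\le d-1$, and Lemma 2 gives the symmetry and the bound. For the square wave with runs of length $2d-1$, we have $w_k=2/(1+a^{2d-1})$. As $a\to1$, $\log_\beta w_k\to d-\frac12$. Thus $w_k\in J_{d-1}$ for $a$ near $1$, and Part 1 applies. $\square$

### F. A counting lemma

Let $K_\ell(n)$ be the number of binary sequences with $s(t+n)=-s(t)$ for which the periodic solution of (4) stays in $J_\ell$. Here distinct shifts are counted separately.

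**Lemma 3.** Let $1<\beta<2$ and $\beta^\ell<2$. Then $K_\ell(n)=O(\beta^n)$. If, moreover,
$$\beta^{2\ell+1}>2,\qquad\text{or}\qquad \ell=0\text{ and }\beta^2>2,\tag{11}$$
then there is $\rho<\beta$ such that
$$K_\ell(n)=\begin{cases}\beta^n+O(\rho^n),&\beta^{\ell+1}\le2,\\ O(\rho^n),&\beta^{\ell+1}>2.\end{cases}$$

*Proof.* Write $J=J_\ell$. A *word* $\omega=(\omega_1,\dots,\omega_j)$ is a finite sequence of positive integers. It has $\#\omega=j$ letters and weight $\|\omega\|=\sum_i\omega_i$. Define
$$\phi_\omega=\phi_{\omega_1}\circ\dots\circ\phi_{\omega_j},\qquad I_\emptyset=J,\qquad I_{\omega r}=J\cap\beta^r(2-I_\omega),\qquad C_\omega=\phi_\omega(I_\omega).$$
Thus $I_\omega$ is the open interval of points that stay in $J$ when the maps in $\phi_\omega$ are applied in turn. We have
$$I_{\omega\omega'}=I_{\omega'}\cap\phi_{\omega'}^{-1}(I_\omega),\qquad |C_\omega|=a^{\|\omega\|}|I_\omega|.\tag{12}$$
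The intervals $a^rJ$ are disjoint, so the *cylinders* $C_{\omega r}$, $r\ge1$, are disjoint subsets of $C_\omega$. If $\beta^{\ell+1}\le2$, they exhaust $C_\omega$ up to a countable set.

Call $\omega$ *admissible* if $I_\omega\ne\emptyset$, and *full* if $I_\omega=J$. By (12), suffixes and concatenations of full words are full. A *prime* is a nonempty full word with no shorter nonempty full prefix. Every full word factors uniquely into primes, and distinct primes have disjoint cylinders. An admissible word is *unfinished* if none of its nonempty prefixes, itself included, is full.

Steps 1–3 assume (11).

*Step 1: there are few unfinished words.* We show that, for some $z_0\in(a,1)$,
$$\sum_{\omega\text{ unfinished}}z_0^{\|\omega\|}<\infty.\tag{13}$$
Call $\omega r$ a *partial extension* of $\omega$ if it is admissible but not full. This means that the interval $2-I_\omega$ meets $a^rJ$ without containing it. Each word therefore has at most two partial extensions. By (8), all letters of admissible words are at least $2\ell+1$. If $\beta^{2\ell+1}>2$, then (13) holds for any $z_0>a$ with $2z_0^{2\ell+1}<1$.

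Now let $\ell=0$ and $\beta^2>2$, and take $z_0\in(a,2^{-1/2})$. Suppose $\omega$ has two partial extensions, one of which is $\omega1$. Then $2-I_\omega$ meets both $aJ=(a,1)$ and a lower interval, so it contains $a$. Hence $I_{\omega1}=(1,x)$ for some $x$. The interval $2-I_{\omega1}$ shares its upper endpoint with $aJ$, so $\omega1$ has at most one partial extension.

For admissible $\omega$, sum $z_0^{\|\omega'\|}$ over the words $\omega\omega'$ reached by at most $j$ successive partial extensions. Let $S_j$ be the supremum of this sum over $\omega$. Then $S_0=1$, the sequence $S_j$ is nondecreasing, and
$$S_j\le\max\big\{1+z_0S_{j-1},\ \ 1+2z_0^2S_{j-1},\ \ 1+z_0(1+z_0S_{j-1})+z_0^2S_{j-1}\big\}.$$
The three terms cover at most one partial extension, two with letters at least $2$, and two including the letter $1$. Thus $S_j\le2+\max(z_0,2z_0^2)S_{j-1}$. So $S_j$ is bounded, which proves (13).

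*Step 2: the generating functions of primes.* For $\sigma=\pm1$, let
$$\Pi_\sigma(z)=\sum_{\omega\text{ prime}}\sigma^{\#\omega}z^{\|\omega\|}.$$
A prime is an unfinished word followed by one letter. By (13), both series converge absolutely for $|z|\le z_0$. The prime cylinders have total length $\Pi_+(a)|J|$.

If $\beta^{\ell+1}>2$, consecutive intervals $\phi_r(J)$ are separated by gaps of positive length, and these gaps lie in $J$ for large $r$. Hence $\Pi_+(a)<1$, and neither $1-\Pi_+$ nor $1-\Pi_-$ vanishes in $|z|\le a$.

Suppose now that $\beta^{\ell+1}\le2$. Up to a countable set, $J$ is covered by the prime cylinders and the cylinders of unfinished words with $j$ letters. By (13), the total length of the latter tends to zero as $j\to\infty$. Hence $\Pi_+(a)=1$, and $a$ is a simple zero of $1-\Pi_+$. We show that $1-\Pi_+$ has no other zero in $|z|\le a$, and that $1-\Pi_-$ has none.

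Since
$$(2-\beta^\ell)-\beta(2-\beta^{\ell+1})=(\beta-1)(\beta^{\ell+1}+\beta^\ell-2)>0,$$
there is an $x$ such that $x,ax\in2-J$ and $x$ is not an integer power of $\beta$. Choose $r\ge1$ with $\beta^rx\in J$. Then $\beta^rx\in I_r\cap I_{r+1}$, so this open interval is nonempty. The cylinders of concatenations of $j$ primes fill $J$ up to measure zero, and each has length at most $a^j$. So $C_\omega\subset I_r\cap I_{r+1}$ for some nonempty full $\omega$. By (12), the words $(r)\omega$ and $(r+1)\omega$ are both full.

Let $\Pi_\sigma(a\xi)=1$ with $|\xi|\le1$. Comparison with $\Pi_+(a)=1$ forces $\sigma^{\#\omega'}\xi^{\|\omega'\|}=1$ for every prime $\omega'$, and hence for every full word. The two words just constructed give $\xi=1$. The last letter of $\omega$ is a full one-letter word, which gives $\sigma=1$.

*Step 3: periodic sequences and primes.* Consider nonempty $n$-periodic sets $\{\tau_k\}\subset\mathbb Z$, with gaps $r_k$. Call such a set *feasible* if the periodic solution of (4) stays in $J$. Then $K_\ell(n)$ is twice the number of feasible sets with an odd number of points modulo $n$.

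For $i<k$, write $[k,i]=(r_{k-1},\dots,r_i)$, so that $w_k=\phi_{[k,i]}(w_i)$. Call $i$ a *cut* if $[k,i]$ is full for all $k>i$. If $k$ is a cut and $[k,i]$ is full, then $i$ is a cut, by the suffix and concatenation properties. So the word between consecutive cuts is prime. Conversely, in a bi-infinite concatenation of primes, the cuts are exactly the junctions.

The sets that have a cut therefore correspond bijectively to the $n$-periodic tilings of $\mathbb Z$ by primes, where a prime occupies as many sites as its weight. Give each tiling the sign $\sigma^p$, where $p$ is the number of points modulo $n$. Marking the tile that contains $0$ shows that the signed number of tilings is the coefficient of $z^n$ in $z\Pi_\sigma'/(1-\Pi_\sigma)$.

It remains to compare feasibility with having a cut.

*At most $2n$ sets have a cut and are infeasible.* At a cut $i$, the value $w_i$ is the fixed point of a contraction that maps $\overline J$ into itself. So $w_i\in\overline J$. If $w_i\in J$ at some cut, then the set is feasible. Otherwise, at each cut $k$, the value $w_k$ is an endpoint of $J$. It lies in the closure of $C_{[k,i]}$, where $i$ is the preceding cut. At most one prime cylinder has a given endpoint of $J$ in its closure. Hence $w_k$ determines $[k,i]$ and $w_i$, and inductively the whole past. This leaves at most two sets up to translation.

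*Only $O(nz_0^{-n})$ feasible sets have no cut.* Such a set has an index $k$ for which no $[k,i]$ is full. Otherwise, there would be indices $k_0>k_1>\cdots$ with every $[k_j,k_{j+1}]$ full. Two of them, say $k'>i'$, would satisfy $\tau_{k'}\equiv\tau_{i'}\pmod n$. All powers of $[k',i']$ and their suffixes would then be full, making $i'$ a cut. The set is thus determined by $\tau_k$ modulo $n$ and an unfinished word of weight $n$. The bound follows from (13).

Writing $[z^n]$ for the coefficient of $z^n$, we conclude that
$$K_\ell(n)=[z^n]\left(\frac{z\Pi_+'(z)}{1-\Pi_+(z)}-\frac{z\Pi_-'(z)}{1-\Pi_-(z)}\right)+O(nz_0^{-n}).$$
If $\beta^{\ell+1}>2$, Step 2 shows that the function in parentheses is analytic on a disc of radius greater than $a$. If $\beta^{\ell+1}\le2$, the same holds after subtracting its principal part $1/(1-\beta z)$ at $z=a$. This proves the lemma under (11).

*Step 4: the upper bound when (11) fails.* In this case $\beta^{\ell+1}<2$, so the letters of admissible words are bounded by some $r_{\max}$. Let $\lambda(n)$ be the number of admissible words of weight $n$. Recording the first nonnegative switch, its sign and the run lengths gives $K_\ell(n)\le2r_{\max}\lambda(n)$. Distinct words of equal weight have disjoint cylinders, so
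$$\sum_{\|\omega\|=n}|I_\omega|\le\beta^n.$$

Choose $M$ with $2a^M<1-a$, and put $M'=Mr_{\max}$. Let $\delta>0$ be the least length of a nonempty cylinder with $M$ letters. By (12), $\omega\omega'$ is admissible exactly when $C_{\omega'}$ meets $I_\omega$. For a given $\omega$, this holds for at most $2+|I_\omega|/\delta$ words $\omega'$ with $M$ letters. Splitting off the last $M$ letters gives, for $n>M'$,
$$\lambda(n)\le\sum_{j=M}^{M'}\left(2\lambda(n-j)+\frac{\beta^{n-j}}{\delta}\right).$$
Hence
$$a^n\lambda(n)\le\frac{2a^M}{1-a}\max_{i<n}a^i\lambda(i)+\frac{M'}{\delta},$$
so $a^n\lambda(n)$ is bounded. $\square$

### G. Proof of Theorem 3

By Theorem 2, $K_\ell(d+\ell)$ counts the stable self-oscillations with lag $\ell$, with distinct shifts counted separately. A sequence counted by $K_\ell(n)$ either has $2n$ distinct shifts, or is also counted by $K_\ell(n')$ for some $n'\le n/3$. By Lemma 3, there are $O(\beta^{n/3})$ sequences of the second kind. Hence
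$$N(d)=\sum_{\ell\ge0:\ \beta^\ell<2}\frac{K_\ell(d+\ell)}{2(d+\ell)}+O(\beta^{d/3}).\tag{14}$$
The upper bound in Part 1 follows from Lemma 3. For the remaining claims, put $\nu=\log_\beta2>1$.

If $a<1/\sqrt2$, then $\nu<2$. Only $\ell=0$ and $\ell=1$ occur in (14), and both satisfy (11). Lemma 3 gives $N(d)=\beta^d/(2d)+O(\rho^d)$ for some $\rho<\beta$. In particular,
$$N(d)\,\theta e^{-\theta}\to\tfrac12\ln\beta>\tfrac14\ln2>\tfrac1{10}.$$

If $a\ge1/\sqrt2$, then $\nu\ge2$. There are $\lfloor\nu/2\rfloor\ge\nu/4$ integers $\ell$ with $(\nu-1)/2<\ell\le\nu-1$. Each satisfies (11) and $\beta^{\ell+1}\le2$. Each also has $\ell\ge1$, so $\beta^{3\ell}\ge\beta^{2\ell+1}>2$. Lemma 3 and (14) give
$$\liminf_{d\to\infty}2d\,\beta^{-d}N(d)\ge2^{1/3}\lfloor\nu/2\rfloor>1,$$
which completes Part 2. Multiplying by $\frac12\ln\beta=\frac{\ln2}{2\nu}$ yields
$$\liminf_{d\to\infty}N(d)\,\theta e^{-\theta}\ge\frac{2^{1/3}\ln2}{8}>\frac1{10}.\qquad\square$$

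### H. Proof of Theorem 4

Suppose that the lags take exactly two values $b<c$. Put
$$A=\{k:L_k=c\},\qquad B=\{k:L_k=b\},\qquad x_k=\Phi_c(k)-H(0)/2.$$
By (6) and the monotonicity of $\Phi_j(k)$ in $j$, we have $x_k>0$ on $A$ and $x_k<0$ on $B$.

By (3), $\tau_{k+m}-\tau_{i+m}=\tau_k-\tau_i+L_k-L_i$. For $k\in A$, it follows that
$$x_{k+m}-x_k=\sum_{i<k,\ i\in B}(-1)^{k-i+1}f(\tau_k-\tau_i),\qquad f(t)=\sum_{j=0}^{c-b-1}g_0(c+t+j).\tag{15}$$
The sequence $f$ is convex and summable on $\mathbb Z_{\ge0}$. Hence
$$f(t)=\sum_{n\ge1}\mu_n(n-t)_+,\qquad \mu_n=f(n-1)-2f(n)+f(n+1)\ge0.$$
Here $(n-\tau_k+\tau_i)_+$ is the number of windows of $n$ consecutive integers that contain both $\tau_i$ and $\tau_k$.

Let $P$ be the period, and sum (15) over the $k\in A$ in one period. By absolute convergence and periodicity, the result is
$$\sum_{n\ge1}\mu_n\sum_{t=0}^{P-1}E\big((t:t+n-1)\big),\qquad E(W)=\sum_{\substack{i<k,\ i\in B,\ k\in A\\ \tau_i,\tau_k\in W}}(-1)^{k-i+1}.$$

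We claim that $E(W)\ge0$ for every window $W$. This number depends only on the string of labels $A,B$ carried by the switches in $W$. Deleting two adjacent equal labels leaves it unchanged, because their contributions cancel and all other index distances keep their parity. Repeated deletion leaves an alternating string. In such a string, different labels are an odd distance apart, so every term equals $+1$. This proves the claim.

With all sums taken over one period, we obtain
$$0=\sum_k\big((x_{k+m})_+-(x_k)_+\big)\ge\sum_{k\in A}(x_{k+m}-x_k)\ge0.$$
Equality forces $x_{k+m}\ge0$ for $k\in A$ and $x_{k+m}\le0$ for $k\in B$. No $x_k$ vanishes, so $L_{k+m}=L_k$ for all $k$. By (3),
$$r_{k+jm}=r_k+j(L_{k+1}-L_k)\qquad\text{for all }j\ge0.$$
Since the run lengths are periodic, $L_{k+1}=L_k$ for all $k$. This contradicts $b<c$.

The additional hypothesis says that $P_s\le2$. By Lemma 1, all lags then lie in $\{0,1\}$, so they are equal. Lemma 2 gives the symmetry and the period bound. It also leaves at most $2^d+2^{d+1}$ possible relay outputs. $\square$
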